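# A SHORT CONVERGENCE PROOF FOR POWER-LIKE AND SVD-LIKE SCHEMES IN BIPARTITE RANK-1 APPROXIMATION WITH FINITELY MANY CRITICAL POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chu and Lin analyzed two iterations for approximating a real symmetric positive definite matrix by a separable matrix of rank one. This note derives their convergence from a single elementary inequality, applied to the Kronecker product of the two factors. When there are finitely many critical points, the power-like iterates converge to one of them, exactly as in the original theorem. Under the same assumption, the SVD-like iterates converge up to a common sign of the two factors, with no need for simple or strictly increasing singular values. With the original sign check the factors themselves converge, provided that the entry it tests is nonzero in the limit. This proviso is tacit in the original argument. The proofs are self-contained.

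**Key words.** bipartite system, rank-1 approximation, nonlinear eigenvalue problem, nonlinear singular value problem, convergence

**AMS subject classifications.** 65F15, 65H10, 15A69

## 1. Introduction.

The distance from a state of a composite quantum system to the separable states is a natural measure of its entanglement. Greedy methods for estimating this distance repeatedly fit one product state to a given matrix. Chu and Lin [2] studied two iterations for that task over the real field and gave a separate convergence analysis for each. The aim of this note is to show that both converge for the same short reason.

**1.1. Basic problem.** Throughout, $A\in\mathbb R^{mn\times mn}$ is symmetric and positive definite, $\|\cdot\|_2$ is the Euclidean or spectral norm, and

$$\langle z,w\rangle_A:=z^\top Aw,\qquad \|z\|_A^2:=\langle z,z\rangle_A .$$

For unit vectors $x\in S^{m-1}$ and $y\in S^{n-1}$, put $\lambda(x,y):=\|x\otimes y\|_A^2$. Since

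$$\|A-t\,(xx^\top)\otimes(yy^\top)\|_F^2=\|A\|_F^2-2t\,\lambda(x,y)+t^2,$$

the best separable rank-1 approximation is found by maximizing $\lambda$ over $S^{m-1}\times S^{n-1}$.

There are two convergence theorems in [2], and both assume that $\lambda$ has finitely many critical points. The theorem on the power-like scheme [2, Theorem 2.6] is proved below, unchanged, as Theorem 2.4. Its companion on the SVD-like scheme [2, Theorem 3.10] appears as Corollary 3.2, with two hypotheses removed and with the tacit requirement that the limit of $x$ have a nonzero first entry made explicit.

**1.2. Related convergence results.** The power-like scheme appears in the work of Wang, Qi, and Zhang [9] on M-eigenvalues. Its analysis in [2] introduces a functional of four vectors, proves a chain of four inequalities, and then treats the increments separately [2, Lemmas 2.3 and 2.4]. The analysis of the SVD-like scheme uses a maximum value function, continuity of singular vectors, and an interlacing property obtained from level sets [2, Lemmas 3.5 and 3.7–3.9]. There is also a multipartite sequel [5], whose text was not available for comparison.

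The two tools used here are known. The computation in Lemma 2.1 occurs, for the Euclidean inner product, in Felzenszwalb, Klivans, and Paul [3, proof of Theorem 1]. It is a quadratic case of the estimate of Journée, Nesterov, Richtárik, and Sepulchre [4, Theorem 4]. Lemma 2.2 goes back to Ostrowski [7], and a version of it is quoted in [2]. Square-summable increments of rank-1 tensors were used by Mohlenkamp [6] for alternating least squares.

The results in [3, 4] concern repeated linear maximization over one fixed compact set. The SVD-like scheme can be put in that form, so the convergence of its Kronecker products could also be deduced from [3]. The power-like scheme changes the set at every half-step. Finiteness assumptions can be avoided for iterations of this general kind by Łojasiewicz-type inequalities, as in Uschmajew [8] and Aktaş and Kroer [1], but these rest on deep results of real analytic geometry.

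The contribution of this note is the reduction. Each move of either scheme takes a product vector $z$ to a product vector $z'$ with

$$\langle z,z'\rangle_A\ge\langle z,z\rangle_A,$$

simply because staying at $z$ was one of the options. This observation replaces all the lemmas of [2] listed above. No cited result is used in the proofs.

Section 2 treats the power-like scheme and section 3 the SVD-like scheme. Section 4 examines the sign check through an example.

## 2. The eigenvalue formulation.

Partition $A=[A_{ij}]$ into $m\times m$ blocks of size $n\times n$. For unit vectors $x$ and $y$, set

$$\mathscr A(y):=[\,y^\top A_{ij}\,y\,]\in\mathbb R^{m\times m},\qquad \mathscr B(x):=\sum_{i,j}x_ix_jA_{ij}\in\mathbb R^{n\times n}.$$

These matrices are written $\mathscr A(y,y)$ and $\mathscr B(x,x)$ in [2]. Block multiplication gives, for all $u\in\mathbb R^m$ and $v\in\mathbb R^n$,

$$u^\top\mathscr A(y)x=\langle x\otimes y,\,u\otimes y\rangle_A,\qquad v^\top\mathscr B(x)y=\langle x\otimes y,\,x\otimes v\rangle_A. \tag{2.1}$$

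In particular, $x^\top\mathscr A(y)x=y^\top\mathscr B(x)y=\lambda(x,y)>0$. A *critical point* is a pair of unit vectors satisfying the Lagrange conditions

$$\mathscr A(y)x=\lambda(x,y)\,x,\qquad \mathscr B(x)y=\lambda(x,y)\,y. \tag{2.2}$$

To verify (2.2), it is enough to know that $\mathscr A(y)x$ is a multiple of $x$ and $\mathscr B(x)y$ is a multiple of $y$. Multiplication by $x^\top$ and $y^\top$ then identifies both multipliers as $\lambda(x,y)$.

**2.1. Power-like iteration.** From any unit vectors $x^{[0]}$ and $y^{[0]}$, the scheme [2, (2.9)] computes

$$x^{[p+1]}:=\frac{\mathscr A(y^{[p]})\,x^{[p]}}{\|\mathscr A(y^{[p]})\,x^{[p]}\|_2},\qquad y^{[p+1]}:=\frac{\mathscr B(x^{[p+1]})\,y^{[p]}}{\|\mathscr B(x^{[p+1]})\,y^{[p]}\|_2}. \tag{2.3}$$

Since $\lambda>0$, the denominators do not vanish anywhere on the spheres, and both updates are continuous there.

**2.2. Convergence analysis.** The following lemma contains the only estimate that is needed.

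**Lemma 2.1.** *If a bounded sequence $\{z_k\}\subset\mathbb R^{mn}$ satisfies*

$$\langle z_k,z_{k+1}\rangle_A\ge\langle z_k,z_k\rangle_A\quad\text{for all }k, \tag{2.4}$$

*then $z_{k+1}-z_k\to0$.*

*Proof.* By (2.4),

$$\|z_{k+1}-z_k\|_A^2=\|z_{k+1}\|_A^2-2\langle z_k,z_{k+1}\rangle_A+\|z_k\|_A^2\le\|z_{k+1}\|_A^2-\|z_k\|_A^2 .$$

The right side telescopes and $\{z_k\}$ is bounded, so $\sum_k\|z_{k+1}-z_k\|_A^2<\infty$. The claim follows because $\|\cdot\|_A$ is a norm. ∎

The second lemma turns vanishing steps into convergence.

**Lemma 2.2.** *If a bounded sequence $\{w_p\}\subset\mathbb R^d$ has finitely many accumulation points and $w_{p+1}-w_p\to0$, then it converges.*

*Proof.* Let $c_p$ be an accumulation point nearest to $w_p$. Then $w_p-c_p\to0$. Otherwise some subsequence would keep a fixed distance from all accumulation points, although, being bounded, it has one. Hence $c_{p+1}-c_p\to0$. Since the $c_p$ lie in a finite set, they are eventually equal to a single point, and $w_p$ converges to it. ∎

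We keep the name given in [2] to the finiteness assumption.

**Definition 2.3.** *Condition* P *holds for $A$ if* (2.2) *has only finitely many solutions in $S^{m-1}\times S^{n-1}$.*

**Theorem 2.4.** *Let $A$ be symmetric and positive definite, and let Condition* P *hold. From every starting pair, the iterates $(x^{[p]},y^{[p]})$ of* (2.3) *converge to a solution of* (2.2).

*Proof.* Consider the unit vectors

$$x^{[0]}\otimes y^{[0]},\quad x^{[1]}\otimes y^{[0]},\quad x^{[1]}\otimes y^{[1]},\quad x^{[2]}\otimes y^{[1]},\quad\ldots. \tag{2.5}$$

By (2.1), (2.3), and the Cauchy–Schwarz inequality, $x^{[p+1]}$ and $y^{[p+1]}$ maximize

$$u\mapsto\langle x^{[p]}\otimes y^{[p]},\,u\otimes y^{[p]}\rangle_A\quad\text{and}\quad v\mapsto\langle x^{[p+1]}\otimes y^{[p]},\,x^{[p+1]}\otimes v\rangle_A,$$

respectively, over unit vectors. Comparison with $u=x^{[p]}$ and $v=y^{[p]}$ shows that the sequence (2.5) satisfies (2.4). Its steps have Euclidean lengths $\|x^{[p+1]}-x^{[p]}\|_2$ and $\|y^{[p+1]}-y^{[p]}\|_2$, so these tend to zero by Lemma 2.1.

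Consequently, if $(x^{[p]},y^{[p]})\to(x,y)$ along a subsequence, then $(x^{[p+1]},y^{[p+1]})\to(x,y)$ along it too. The limit of (2.3) says that $\mathscr A(y)x$ is a multiple of $x$ and $\mathscr B(x)y$ is a multiple of $y$. Thus every accumulation point solves (2.2). There are finitely many by Condition P, and Lemma 2.2 applies. ∎

## 3. The singular value formulation.

Let $\mathscr C(x,y)$ be the $n\times m$ matrix whose stacked columns form $A(x\otimes y)$. Equivalently,

$$v^\top\mathscr C(x,y)\,u=\langle x\otimes y,\,u\otimes v\rangle_A\qquad(u\in\mathbb R^m,\ v\in\mathbb R^n). \tag{3.1}$$

Comparison with (2.1) gives $\mathscr C(x,y)^\top y=\mathscr A(y)x$ and $\mathscr C(x,y)x=\mathscr B(x)y$. So $(x,y)$ is a critical point whenever it is a pair of right and left singular vectors of $\mathscr C(x,y)$.

**3.1. SVD-like iteration.** The scheme [2, (3.9)] takes as its next iterate a dominant singular pair of $C_p:=\mathscr C(x^{[p]},y^{[p]})$. That is, it takes unit vectors with

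$$C_p\,x^{[p+1]}=\|C_p\|_2\,y^{[p+1]},\qquad C_p^\top y^{[p+1]}=\|C_p\|_2\,x^{[p+1]}. \tag{3.2}$$

We allow any such pair, even when the dominant singular value is multiple.

Replacing an iterate $(x,y)$ by $(-x,-y)$ changes neither $x\otimes y$ nor $\mathscr C(x,y)$, and it preserves (3.2). The *sign check* of [2] chooses between these two pairs by making the first entry of $x$ positive. In the proof it is more convenient to align each iterate with its predecessor, as Xu [10] does for the higher-order orthogonal iteration.

**3.2. Convergence analysis.** The two lemmas of section 2 suffice again.

**Theorem 3.1.** *Let $A$ be symmetric and positive definite, and let Condition* P *hold. For every sequence of unit pairs satisfying* (3.2), *there are signs $\varepsilon_p\in\{1,-1\}$ such that*

$$\varepsilon_p\,(x^{[p]},y^{[p]})\to(\widehat x,\widehat y),$$

*where $(\widehat x,\widehat y)$ solves* (2.2) *and is a dominant singular pair of $\mathscr C(\widehat x,\widehat y)$. In particular, $x^{[p]}\otimes y^{[p]}\to\widehat x\otimes\widehat y$. If $x^{[p]\top}x^{[p+1]}\ge0$ for all $p$, one may take every $\varepsilon_p=1$.*

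*Proof.* After changing the signs of the pairs successively, we may assume that $x^{[p]\top}x^{[p+1]}\ge0$ for all $p$. Put $z_p:=x^{[p]}\otimes y^{[p]}$. By (3.1) and (3.2),

$$\langle z_p,z_{p+1}\rangle_A=\|C_p\|_2\ge y^{[p]\top}C_p\,x^{[p]}=\langle z_p,z_p\rangle_A .$$

Lemma 2.1 therefore gives

$$\big(x^{[p]\top}x^{[p+1]}\big)\big(y^{[p]\top}y^{[p+1]}\big)=z_p^\top z_{p+1}=1-\tfrac12\|z_{p+1}-z_p\|_2^2\to1 .$$

The first factor lies in $[0,1]$ and the second in $[-1,1]$, so both tend to $1$. Hence $x^{[p+1]}-x^{[p]}\to0$ and $y^{[p+1]}-y^{[p]}\to0$.

Passing to the limit in (3.2) along a convergent subsequence now shows that every accumulation point $(x,y)$ is a dominant singular pair of $\mathscr C(x,y)$, and thus a critical point. Condition P and Lemma 2.2 finish the proof. ∎

**Corollary 3.2.** *In Theorem* 3.1, *suppose that the iterates obey the sign check and that $\widehat x_1\ne0$. Then $(x^{[p]},y^{[p]})$ converges.*

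*Proof.* We have $x_1^{[p]}\ge0$ for $p\ge1$, and $\varepsilon_px_1^{[p]}\to\widehat x_1\neq0$. So $\varepsilon_p$ is eventually the sign of $\widehat x_1$. ∎

Theorem 3.10 of [2] assumes Condition S, which is Condition P together with simplicity of the dominant singular value at each critical point. It also assumes that $\|C_p\|_2$ increases strictly. Neither simplicity nor strict increase was used above.

## 4. An example on the sign check.

The proviso $\widehat x_1\ne0$ is not among the printed hypotheses of [2, Theorem 3.10]. In this one respect, Corollary 3.2 is narrower than the wording of that theorem.

The original argument does, however, take the proviso for granted. Footnote 9 of [2], attached to Condition S, relies on the sign check to distinguish a singular pair from its negative, and the check can do so only when the first entry is nonzero. The distinction is needed at the end of the proof there, where the squared increments $a$ and $b$ of the two factors are inferred to vanish from $a+b-\tfrac12ab\to0$. That expression is also zero at $a=b=4$, which is a simultaneous change of sign. The printed hypotheses alone do not exclude such changes.

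*Example* 1. Let $m=n=2$, $D=\operatorname{diag}(1,2)$, and $A=D\otimes D$. Both $\mathscr A(y)$ and $\mathscr B(x)$ are positive multiples of $D$, so the critical points are the sixteen pairs $(\pm e_i,\pm e_j)$. The matrix $\mathscr C(x,y)=(Dy)(Dx)^\top$ has rank one, so Condition S holds. The pairs

$$x^{[p]}=(-1)^p\begin{bmatrix}0\\1\end{bmatrix},\qquad y^{[p]}=\frac{(-1)^p}{\sqrt{1+4^p}}\begin{bmatrix}1\\2^p\end{bmatrix}$$

satisfy (3.2), and $\|C_p\|_2=2\sqrt{4-3/(1+4^p)}$ increases strictly. Every $x^{[p]}$ has first entry zero, so the sign check cannot prefer either sign. The pairs do not converge, although their Kronecker products converge to $e_2\otimes e_2$.

One case is left undecided here, and the argument in [2] does not settle it either. If the first entries are all positive but tend to zero, we do not know whether the sign check can reverse the pair infinitely often. Theorem 3.1 still gives convergence of the product vectors in that case, and of the factors once their signs are aligned.

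## 5. Conclusion.

In the inner product defined by a positive definite $A$, every move of either scheme raises the squared norm of the product vector by at least the squared length of the move. The moves therefore tend to zero. When the critical points are finite in number, this yields convergence of the power-like iterates, and of the SVD-like iterates up to a common sign. That sign has no effect on the rank-1 approximation, and the rule $x^{[p]\top}x^{[p+1]}\ge0$ always makes the factors converge as well.

## REFERENCES

[1] F. S. Aktaş and C. Kroer, *Strongly convex maximization via the Frank–Wolfe algorithm with the Kurdyka–Łojasiewicz inequality*, preprint, arXiv:2505.00221, 2025.

[2] M. T. Chu and M. M. Lin, *Nonlinear power-like and SVD-like iterative schemes with applications to entangled bipartite rank-1 approximation*, SIAM J. Sci. Comput., 43 (2021), pp. S448–S474.

[3] P. Felzenszwalb, C. Klivans, and A. Paul, *Iterated linear optimization*, arXiv:2012.02213, version of March 2021.

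[4] M. Journée, Yu. Nesterov, P. Richtárik, and R. Sepulchre, *Generalized power method for sparse principal component analysis*, J. Mach. Learn. Res., 11 (2010), pp. 517–553; numbering as in arXiv:0811.4724.

[5] M. M. Lin and M. T. Chu, *Rank-1 approximation for entangled multipartite real systems*, J. Sci. Comput., 91 (2022).

[6] M. J. Mohlenkamp, *Musings on multilinear fitting*, Linear Algebra Appl., 438 (2013), pp. 834–852.

[7] A. M. Ostrowski, *Solution of Equations and Systems of Equations*, 2nd ed., Academic Press, New York, 1966.

[8] A. Uschmajew, *A new convergence proof for the higher-order power method and generalizations*, Pac. J. Optim., 11 (2015), pp. 309–321.

[9] Y. Wang, L. Qi, and X. Zhang, *A practical method for computing the largest M-eigenvalue of a fourth-order partially symmetric tensor*, Numer. Linear Algebra Appl., 16 (2009), pp. 589–601.

[10] Y. Xu, *On the convergence of higher-order orthogonal iteration*, Linear Multilinear Algebra, 66 (2018), pp. 2247–2265.
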